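# HARDNESS AND UNIVERSALITY OF PERTURBATION RADII OF GLOBAL ERROR BOUNDS FOR PIECEWISE LINEAR CONIC INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds on how far the perturbation theorems of Yang and Zheng can be sharpened. For two rational piecewise linear inequalities in $n$ variables, with $n$ part of the input, it is $\forall\mathbb R$-complete to decide whether every sufficiently small linear perturbation has a global error bound, with a constant that may depend on the perturbation. For the $\ell_1$ and $\ell_\infty$ norms, the corresponding radius can be any positive algebraic number, and it can be doubly exponentially small in $n$. We also prove $\forall\mathbb R$-completeness for two equations under affine perturbations, and for threshold problems on the affine radius and the best uniform constant of two inequalities. In contrast, for a polyhedral cone with nonempty interior, a Slater-type condition characterizes persistence of the error bound under small affine perturbations.

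**Keywords.** Existential theory of the reals; Global error bound; Perturbation radius; Piecewise linearity.

## 1. Introduction

Let $X,Y$ be Banach spaces and let $K\subset Y$ be a closed convex cone. A function $f:X\to Y$ is piecewise linear if

$$X=\bigcup_{i=1}^mP_i\quad\text{and}\quad f(x)=T_ix-b_i\quad\forall x\in P_i,\tag{1.1}$$

where $T_i\in\mathscr L(X,Y)$, $b_i\in Y$, and the pieces $P_i$ are convex polyhedra with nonempty, pairwise disjoint interiors. The conic inequality

$$\text{(PLCIE)}\qquad f(x)\le_K0$$

has the solution set $S(f,K):=f^{-1}(-K)$. Let $\tau(f,K)$ be the infimum of all $\tau>0$ such that

$$d(x,S(f,K))\le\tau\,d(f(x),-K)\quad\forall x\in X.$$

Thus (PLCIE) has a global error bound exactly when $\tau(f,K)<+\infty$, and this requires $S(f,K)\ne\emptyset$. For $(T,b)\in\mathscr L(X,Y)\times Y$, put $f_{Tb}:=f+T-b$.

For linear systems, the behavior of $\tau(f_{Tb},K)$ was studied by Luo and Tseng [1] and by Zheng and Ng [2]. Yang and Zheng [3] treated the piecewise linear case. Let $P_i^\infty$ be the recession cone of $P_i$ and, with $\sup\emptyset=0$, set

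$$\gamma_i:=\sup\{r>0:\ B(T_ih,r)\subset-K\text{ for some }h\in B_X\cap P_i^\infty\},$$

$$\tilde\gamma_i:=\sup\{r>0:\ B(f(x),r)\subset-K\text{ for some }x\in P_i\}.$$

**Theorem 1.1** ([3, Theorems 3.1, 3.2 and 4.3]). *Let $\eta\in(0,1)$.*

*(i) If $\gamma:=\min_i\gamma_i>0$, then $\tau(f_{Tb},K)\le1/(\eta\gamma)$ whenever $\|T\|<(1-\eta)\gamma$.*

*(ii) If $S(f,K)\subset MB_X$ and $\tilde\gamma:=\min_i\tilde\gamma_i>0$, then $\tau(f_{Tb},K)\le(6M+2)/(\eta\tilde\gamma)$ whenever $\|T\|+\|b\|<(1-\eta)\tilde\gamma/(6M+1)$.*

*(iii) If $K$ is polyhedral and $f$ is $K$-convex, then $\tau(f_{Tb},K)<+\infty$ whenever $\|T\|<\max_i\gamma_i$.*

For polyhedral cones and norms in finite dimensions, $\gamma_i$ and $\tilde\gamma_i$ are values of linear programs. One may ask whether these estimates can be replaced by exact formulas of the same kind, without convexity. The quantities in question are

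$$\rho_0(f,K):=\inf\{\|T\|:\ \tau(f+T,K)=+\infty\},$$

$$\rho(f,K):=\inf\{\|T\|+\|b\|:\ \tau(f_{Tb},K)=+\infty\},$$

$$\kappa(f,K):=\sup\{\tau(f_{Tb},K):\ \|T\|+\|b\|\le1\}.$$

As in Theorem 1.1(iii), the two radii allow the error bound constant to depend on the perturbation. The number $\kappa$ is the best uniform constant, as in (i) and (ii).

We show that there is one positive answer and that it stops early. If $K$ is polyhedral with nonempty interior, a Slater-type condition characterizes $\rho(f,K)>0$ (Theorem 3.1). For rational maps from $\ell_1^n$ to $\ell_\infty^2$, however, each of the conditions

$$\rho_0(f,\mathbb R^2_+)>0,\qquad\rho(f,\{0\})>0,\qquad\rho(f,\mathbb R^2_+)\ge1,\qquad\kappa(f,\mathbb R^2_+)\le\tfrac13$$

is $\forall\mathbb R$-complete (Theorem 4.5). Unless $\exists\mathbb R=\mathrm{NP}$, none of them can therefore be characterized even by exponentially many efficiently generated linear programming tests. There are also unconditional lower bounds. Under all the hypotheses of Theorem 1.1(iii) except convexity, $\rho_0$ can be any positive algebraic number, and it can be doubly exponentially small (Corollary 4.1). With one inequality, neither phenomenon occurs for a rational system (Proposition 2.1). We make no hardness claim about the mere existence of a uniform constant near $f$.

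Gowda [4] characterized the global error bound of a single piecewise affine system, and Dolgopolik [5] extended his result. Radii of error bounds for convex functions are studied in [6]. For convex conic systems, the distance to ill-posedness is determined by rank-one perturbations [7]; this fails for the radius in Theorem 4.1. Complexity questions on the stability of error bounds are raised, for linear systems, in [8], and NP- and coNP-hardness of stationarity tests for piecewise affine functions is proved in [9].

The closest lower bound we know is due to Franek and Krčál [10]. They show that solvability of piecewise linear equations under all *continuous* perturbations of a given size is undecidable in general, but decidable in polynomial time for two equations on a triangulated domain. Both their perturbations and their input model differ from ours. The idea of encoding arithmetic by planar determinants comes from Mnëv [11] and Shor [12], and repeated squaring was used for point configurations in [13].

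## 2. Preliminaries

Write $P_i=\{x:\langle x_{ij}^*,x\rangle\le r_{ij}\text{ for all }j\}$. The *type* of $h\in X$ is the list of signs of the numbers $\langle x_{ij}^*,h\rangle$. There are finitely many types. Put

$$J(h):=\{i:\ h\in P_i^\infty\},\qquad I(f,K):=\{i:\ P_i\cap S(f,K)\ne\emptyset\}.$$

The set $J(h)$ depends only on the type of $h$. It is nonempty because every ray eventually stays in one piece.

The function $f$ is Lipschitz, and $f(x+h)=f(x)+T_ih$ for $x\in P_i$ and $h\in P_i^\infty$. Hence $f^\infty(h):=\lim_{t\to+\infty}f(th)/t$ equals $T_ih$ for every $i\in J(h)$, and $f-f^\infty$ is bounded.

We use Hoffman's lemma [14]: the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. It holds in normed spaces by passing to a finite-dimensional quotient. The next lemma is a form of Gowda's criterion [4]; we include a proof.

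**Lemma 2.1.** *Let $K$ be polyhedral. Then $\tau(f,K)<+\infty$ if and only if*

$$f^\infty(h)\in-K\ \Longrightarrow\ J(h)\cap I(f,K)\ne\emptyset.\tag{2.1}$$

*In particular, if $f^\infty(h)\in-K$ only for $h=0$, then $\tau(f,K)<+\infty$ if and only if $S(f,K)\neq\emptyset$.*

*Proof.* Let $S:=S(f,K)$. Suppose that $\tau(f,K)<+\infty$ and $f^\infty(h)\in-K$. Then $d(f(th),-K)$, and hence $d(th,S)$, is bounded for $t\ge0$. So there exist $i\in I(f,K)$, $t_k\to+\infty$ and $x_k\in P_i$ with $x_k/t_k\to h$. This gives $i\in J(h)$.

Conversely, assume (2.1), and fix $x_i\in P_i\cap S$ for each $i\in I(f,K)$. If $f^\infty(h)\in-K$, then $x_i+h\in S$ for some such $i$. Thus $d(\cdot,S)$ is bounded on $S(f^\infty,K)$. Hoffman's lemma on each cone $P_i^\infty$, together with the boundedness of $f-f^\infty$, gives a constant $C$ such that

$$d(x,S)\le C\big(1+d(f(x),-K)\big)\quad\forall x\in X.$$

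For $i\notin I(f,K)$, the residual $d(f(\cdot),-K)$ has a positive infimum on $P_i$, since linear programs attain their finite values. The last estimate then gives an error bound on $P_i$. For $i\in I(f,K)$, apply Hoffman's lemma to $P_i\cap S$. $\square$

A *rational* function $f:\mathbb R^n\to\mathbb R^k$ is given by a list (1.1) with rational data in binary. Its domain carries the $\ell_1$ norm and its range the $\ell_\infty$ norm, so $\|T\|$ is the largest absolute value of an entry of $T$.

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the truth of existential sentences over the reals. The class $\forall\mathbb R$ consists of their complements. One has $\mathrm{NP}\subset\exists\mathbb R\subset\mathrm{PSPACE}$; see [15]. Checking that a list has the form (1.1) is in $\mathrm{coNP}\subset\forall\mathbb R$, so we assume that inputs are valid.

**Proposition 2.1.** *Let $f:\mathbb R^n\to\mathbb R^k$ be rational, with numerators and denominators of at most $\sigma$ bits. Let $K$ be $\mathbb R^k_+$ or $\{0\}$, and let $r$ be $\rho_0(f,K)$ or $\rho(f,K)$.*

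*(i) If $k=1$, then $r$ is $+\infty$ or a rational number of bit size polynomial in $n$ and $\sigma$. The problems of deciding $r>0$ and $r\ge1$ are in $\mathrm{coNP}$.*

*(ii) If $k=2$ and $0<r<+\infty$, then $r$ is algebraic and $r\ge2^{-\sigma2^{Cn}}$, where $C$ is an absolute constant.*

*Proof.* Let $\mathscr B:=\{(T,b):\tau(f_{Tb},K)=+\infty\}$, with the restriction $b=0$ in the case of $\rho_0$. By Lemma 2.1, membership in $\mathscr B$ depends only on which of the following linear systems are solvable:

- $x\in P_i$ and $(T_i+T)x-b_i-b\in-K$;
- $h$ has a prescribed type and $(T_i+T)h\in-K$.

Solvability of linear equations and weak or strict inequalities is determined by the signs of the minors of the augmented matrix [16, Section 3.5]. In each system only $k$ rows depend on $(T,b)$. Hence $\mathscr B$ is a Boolean combination of sign conditions on polynomials of degree at most $k$, with integer coefficients of $O(n^2\sigma)$ bits.

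If $k=1$, then $\mathscr B$ is a union of cells of a hyperplane arrangement. So a finite $r$ is the value of a linear program whose individual constraints have polynomial size, and it has polynomial size itself [17, Chapter 10]. Likewise, for rational $\theta$, if $r<\theta$ then $\mathscr B$ contains a rational point of polynomial size with $\|T\|+\|b\|<\theta$. This point and a type violating (2.1) form a certificate that linear programming can check. Taking $\theta=1$, or $\theta$ below all possible positive values of $r$, proves (i).

For $k=2$ we use [18, Theorem 14.16]. Consider a formula with one free variable, $s$ existential quantifiers, and polynomials of degree at most two with $\beta$-bit integer coefficients. It is equivalent to a quantifier-free formula with coefficients of $\beta2^{O(s)}$ bits. Apply this to

$$(r,+\infty)=\{\theta:\ \|T\|+\|b\|<\theta\text{ for some }(T,b)\in\mathscr B\}.$$

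Then $r$ is a root of a nonzero integer polynomial with coefficients of $\sigma2^{O(n)}$ bits. Cauchy's bound on nonzero roots gives (ii). $\square$

## 3. Solid Polyhedral Case

In this section $X$ and $Y$ are arbitrary Banach spaces, and no convexity is assumed. We write $y<_Ky'$ for $y'-y\in\operatorname{int}(K)$.

**Theorem 3.1.** *Let $K$ be a polyhedral cone with nonempty interior. The following statements are equivalent.*

*(i) $\rho(f,K)>0$.*

*(ii) There exists $\varepsilon>0$ such that, whenever $d(f^\infty(h),-K)\le\varepsilon\|h\|$, there are $i\in J(h)$, $x\in P_i$ and $t\ge0$ with*

$$f(x)<_Kt\,f^\infty(h).\tag{3.1}$$

*If (ii) fails, then $\tau(f_{Tb},K)=+\infty$ for arbitrarily small $(T,b)$ with $\operatorname{rank}T\le1$.*

*Proof.* For $i\in J(h)$, put

$$P_i(h):=P_i-\mathbb R_+h=\{u:\ \langle x^*_{ij},u\rangle\le r_{ij}\text{ for all }j\text{ with }\langle x_{ij}^*,h\rangle=0\}.$$

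This set depends only on the type of $h$, and it is invariant under translation by $\mathbb Rh$. Condition (3.1) can be met exactly when $T_iu-b_i\in-\operatorname{int}(K)$ for some $i\in J(h)$ and $u\in P_i(h)$. Call the type of $h$ *good* in this case and *bad* otherwise.

Assume (ii), and fix one such pair $(i,u)$ for each good type. There is $\delta\in(0,\varepsilon)$ such that $(T_i+T)u-b_i-b\in-K$ for all these pairs whenever $\|T\|+\|b\|<\delta$. For such $(T,b)$, let $(f^\infty+T)(h)\in-K$. Then $d(f^\infty(h),-K)\le\varepsilon\|h\|$, so the type of $h$ is good. For its pair $(i,u)$ and large $t$, one has $u+th\in P_i$ and

$$f_{Tb}(u+th)=(T_i+T)u-b_i-b+t(f^\infty+T)(h)\in-K.$$

Lemma 2.1 gives $\tau(f_{Tb},K)<+\infty$. Hence (i) holds.

Now suppose that (ii) fails. Then there are vectors $h_k$ of one bad type with $d(f^\infty(h_k),-K)\le\|h_k\|/k$. Let $J:=J(h_k)$. By separation, for each $i\in J$ there is $y_i^*\ne0$, nonnegative on $K$, such that

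$$\langle y_i^*,T_iu-b_i\rangle\ge0\quad\forall u\in P_i(h_k).\tag{3.2}$$

We may take $y_i^*$ independent of $k$, since $P_i(h_k)$ is. Translation invariance gives $f^\infty(h_k)\in W:=\bigcap_{i\in J}\ker y_i^*$.

By Hoffman's lemma there are $C$ and $y_k\in W\cap(-K)$ with $\|y_k-f^\infty(h_k)\|\le C\|h_k\|/k$. The Hahn–Banach theorem gives an operator $A_k:X\to W$ of rank at most one such that

$$A_kh_k=y_k-f^\infty(h_k),\qquad\|A_k\|\le C/k.$$

For any $b\in-\operatorname{int}(K)$, (3.2) yields

$$\langle y_i^*,f_{A_kb}(x)\rangle\ge-\langle y_i^*,b\rangle>0\quad\forall x\in P_i,\ i\in J.$$

Thus $J\cap I(f_{A_kb},K)=\emptyset$, while $(f^\infty+A_k)(h_k)=y_k\in-K$. By Lemma 2.1, $\tau(f_{A_kb},K)=+\infty$. Since $A_k$ and $b$ can be arbitrarily small, the proof is complete. $\square$

**Corollary 3.1.** *For rational $f$ and a rational polyhedral cone $K$ with nonempty interior, deciding $\rho(f,K)>0$ is in $\mathrm{coNP}$.*

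*Proof.* By compactness, (ii) fails exactly when the type of $0$ is bad, or the closure of the set of vectors of some bad type contains $h\ne0$ with $f^\infty(h)\in-K$. Given the type, linear programming checks this. $\square$

## 4. Two-Dimensional Case

From now on $Y=\mathbb R^2$. The cone is $\mathbb R^2_+$ unless another is displayed, and we omit it from the notation. Inequalities between vectors, minima $\wedge$ and maxima $\vee$ are coordinatewise. Put $\mathbf 1:=(1,1)$ and $\max y:=\max\{y_1,y_2\}$, so that $d(y,-\mathbb R^2_+)=(\max y)_+$.

A *quadratic system* is a finite list of nonzero rational polynomials

$$\varphi(\xi)=\sum_{0\le i\le j\le k}\varphi_{ij}\xi_i\xi_j,\qquad\xi_0:=1.$$

Its solution set and its value are

$$\Omega:=\{\xi\in(0,1)^k:\ \varphi(\xi)>0\text{ for every listed }\varphi\},\qquad v:=\inf\{\xi_1:\ \xi\in\Omega\},$$

with $v:=1$ if $\Omega=\emptyset$. We fix such a system. Every construction below takes time polynomial in its size.

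We first encode $\Omega$ in the entries of an operator. Write $T\in\mathscr L(\mathbb R^n,\mathbb R^2)$ as $Tx=(\langle p,x\rangle,-\langle q,x\rangle)$. An *elementary condition* on $T$ has one of the forms

$$\text{(E1)}\ \ \langle p,u\rangle>0,\qquad\text{(E2)}\ \ \langle q,u\rangle>0,\qquad\text{(E3)}\ \ p_iq_j>(p_j+\theta)q_i,$$

where $u$ is rational, $\|u\|_\infty=1$, $i\ne j$ and $\theta\in\{0,1\}$.

**Lemma 4.1.** *One can construct $n$ and a list of elementary conditions, including $p_i>0$ and $q_i>0$ for all $i$, with the following properties. The set $\mathscr A$ of operators with $\|T\|\le1$ that satisfy the list is empty if $\Omega=\emptyset$. Otherwise $\inf_{T\in\mathscr A}\|T\|=v<1$. Every $T\in\mathscr A$ has rank two, and $n$ is at most a constant times $k$ plus the number of monomials that occur.*

*Proof.* All entries $p_i,q_i$ are required to be positive. A product condition $p_aq_b>(p_c+\theta)q_d$, with arbitrary indices, can be expressed with two new indices $i,j$:

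$$p_i<p_a,\quad q_j<q_b,\quad p_j>p_c,\quad q_i>q_d,\quad p_iq_j>(p_j+\theta)q_i.\tag{4.1}$$

Indeed, (4.1) implies the product condition. Conversely, the product condition allows (4.1) to be met with $(p_i,q_i,p_j,q_j)$ arbitrarily close to $(p_a,q_d,p_c,q_b)$.

Introduce indices $j$, $j^-$, $j^+$ for $0\le j\le k$, indices $(ij)^-$, $(ij)^+$ for each monomial that occurs, and one more index $*$. Impose $p_j<p_0$ for $1\le j\le k$, and

$$p_jq_0>p_0q_{j^-},\qquad p_0q_{j^+}>p_jq_0,\tag{4.2}$$

$$p_iq_{j^-}>p_{(ij)^-}q_0,\qquad p_{(ij)^+}q_0>p_iq_{j^+},\tag{4.3}$$

$$\sum_{\varphi_{ij}>0}\varphi_{ij}\,p_{(ij)^-}+\sum_{\varphi_{ij}<0}\varphi_{ij}\,p_{(ij)^+}>0\quad\text{for every listed }\varphi,\tag{4.4}$$

$$p_0q_0>(p_*+1)q_{1^+}.\tag{4.5}$$

Replace each product condition by (4.1), and normalize the linear conditions.

Let $T\in\mathscr A$ and $\xi_j:=p_j/p_0$. By (4.2) and (4.3),

$$\frac{q_{j^-}}{q_0}<\xi_j<\frac{q_{j^+}}{q_0},\qquad\frac{p_{(ij)^-}}{p_0}<\xi_i\xi_j<\frac{p_{(ij)^+}}{p_0}.$$

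Hence $\xi\in\Omega$ by (4.4), and $\|T\|\ge p_0>\xi_1$ by (4.5).

Conversely, let $\xi\in\Omega$ and $\xi_1<r<1$. Set

$$q_0=r,\quad p_j=r\xi_j,\quad q_{j^\pm}=r(1\pm\varepsilon)\xi_j,\quad p_{(ij)^\pm}=r(1\pm2\varepsilon)\xi_i\xi_j,$$

and give the other entries at the original indices the value $\varepsilon$. For small $\varepsilon>0$, conditions (4.2)–(4.5) hold. Choosing the new entries as described after (4.1), we obtain elements of $\mathscr A$ with norm arbitrarily close to $r$.

Finally, (E3) and positivity give $p_iq_j>p_jq_i$, so every $T\in\mathscr A$ has rank two. $\square$

Next we realize $\mathscr A$ as the set of perturbations that make one system unsolvable. Put

$$N(x):=4n\|x\|_\infty\ge4\|x\|,\qquad Q:=\{x\in\mathbb R^n:\ N(x)\le1\}.$$

**Lemma 4.2.** *One can construct a rational function $g:\mathbb R^n\to\mathbb R^2$, a rational $r_0\in(0,1/(12n)]$, and segments or points $Z_1,\dots,Z_L\subset\{z\in Q:\|z\|_\infty>3r_0\}$, each lying in a closed orthant, such that the following hold.*

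*(i) One has $g\le\frac12\mathbf 1$ on $Q$, $g=(N-\frac12)\mathbf 1$ outside $Q$, and $g(x)=\frac12\mathbf 1$ if $\|x\|_\infty\le3r_0$. Every piece of $g$ meets $Q$.*

*(ii) If $T\in\mathscr A$, then $\mu(T):=\min_{x}\max(g(x)+Tx)$ lies in $(0,\frac12]$.*

*(iii) If $\|T\|\le1$ and $T\notin\mathscr A$, then $g(z)+Tz\le0$ for some $z\in Z_1\cup\dots\cup Z_L$.*

*Proof.* Number the elementary conditions $1,\dots,L$. To the $l$-th condition attach a set $\Sigma_l\subset\mathbb R^n\times\mathbb R^2$:

- for (E1), the point $(u,(0,-n))$;
- for (E2), the point $(-u,(-n,0))$;
- for (E3), the segment from $(e_i,(0,0))$ to $(-e_j,(-\theta,0))$, where $e_i$ is the $i$-th unit vector.

For $\|T\|\le1$, we claim that

$$T\in\mathscr A\iff\max(Tz+a)>0\ \text{ for all }(z,a)\in\Sigma_1\cup\dots\cup\Sigma_L.\tag{4.6}$$

For (E1), the second coordinate of $Tz+a$ is nonpositive and the first is $\langle p,u\rangle$. The case (E2) is symmetric. We may therefore assume that all $p_i$ and $q_i$ are positive.

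For (E3), the point $Tz+a$ runs from $(p_i,-q_i)$ to $(-p_j-\theta,q_j)$. Its first coordinate decreases and its second increases. So it avoids $-\mathbb R^2_+$ exactly when the second coordinate is positive at the zero of the first. That value is

$$\frac{p_iq_j-(p_j+\theta)q_i}{p_i+p_j+\theta},$$

which proves (4.6).

Condition (4.6) is unchanged if $\Sigma_l$ is multiplied by $s_l:=8^{-l}/n$. The set $s_l\Sigma_l$ is the graph of an affine function $a_l$ over a segment or point $Z_l$. On $Z_l$,

$$s_l/2\le\|z\|_\infty\le s_l,\qquad\|a_l(z)\|\le1/8.$$

Let $\pi_l:\mathbb R^n\to Z_l$ be the constant map if $Z_l$ is a point. In case (E3), let $\pi_lx$ be the point of $Z_l$ whose $i$-th coordinate is nearest to $x_i$. Define

$$g_l(x):=a_l(\pi_lx)+\frac4{s_l}\|x-\pi_lx\|_\infty\mathbf 1.$$

Since $4/s_l\ge n$, for $\|T\|\le1$ we have

$$g_l(x)+Tx\ge a_l(\pi_lx)+T\pi_lx,\quad\text{with equality on }Z_l.\tag{4.7}$$

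Moreover, $g_l\ge\frac78\mathbf 1$ outside the shell $U_l:=\{x:s_l/4<\|x\|_\infty<2s_l\}$. These shells are pairwise disjoint subsets of $Q$. Put $r_0:=s_L/12$ and

$$g:=\big(\tfrac12\mathbf 1\wedge g_1\wedge\dots\wedge g_L\big)+(N-1)_+\mathbf 1.$$

The formulas in (i) follow.

To list the pieces, divide $\mathbb R^n$ into the $2n$ cones on which $\|\cdot\|_\infty$ is linear, and cut them at the boundaries of the shells. On $U_l$ one has $g=\frac12\mathbf 1\wedge g_l$. A maximum of polynomially many affine functions has a representation (1.1) of polynomial size. This property is preserved by a bounded number of sums, maxima, minima and compositions: one intersects pieces, splits them by hyperplanes, and discards those with empty interior. Thus $g$ is computable in polynomial time. Its pieces lie in $Q$, except for $2n$ truncated cones, each of which meets $Q$.

Let $\|T\|\le1$ and $g(x)+Tx\le0$. Since

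$$\tfrac12+(N(x)-1)_+-\|x\|\ge\tfrac14,$$

both coordinates of the minimum defining $g(x)$ are less than $\frac12$. So $x$ lies in exactly one shell $U_l$, and $g(x)=g_l(x)$. By (4.7) and (4.6), $T\notin\mathscr A$. For $T\in\mathscr A$, the coercive function $\max(g(x)+Tx)$ is therefore positive, and it equals $\frac12$ at $0$. This proves (ii). Statement (iii) follows from (4.6) and the inequality $g\le a_l$ on $Z_l$. $\square$

The remark on representations also applies to the functions constructed below. For an operator $T$ on $\mathbb R\times\mathbb R^n$, we write $T(t,x)=tc+T'x$, so that $\|T\|=\max\{\|c\|,\|T'\|\}$.

In the next theorem all the hypotheses of Theorem 1.1(iii) hold except convexity. The error bound is lost although the perturbed systems remain strictly feasible.

**Theorem 4.1.** *The rational function $F(t,x):=g(x)+2\min\{t,0\}\mathbf 1$ has the following properties.*

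*(i) Some piece has $\gamma_i\ge2$, and $F_{Tb}<0$ is solvable for all $b$ and all $\|T\|\le1$.*

*(ii) $\tau(F+T)<+\infty$ whenever $\|T\|\le1$ and $\operatorname{rank}T\le1$.*

*(iii) $\min\{\rho_0(F),1\}=v$.*

*Proof.* The pieces of $F$ are $\mathbb R_\pm\times P$, where $P$ is a piece of $g$. The direction $(-1,0)$ gives (i). Let $\|T\|\le1$ and $\Phi:=F+T$. Then

$$\Phi^\infty(s,h)=\big(N(h)+2\min\{s,0\}\big)\mathbf 1+sc+T'h.$$

Suppose first that $T'\notin\mathscr A$. Let $D$ be the union of the recession cones of the pieces that meet $S(\Phi)$. This set is closed, and it contains every direction at which $\Phi^\infty<0$. We show that $\Phi^\infty(s,h)\le0$ implies $(s,h)\in D$.

- If $h\ne0$, then $N(h)\mathbf 1+T'h>0$. Hence $\Phi^\infty(s,\lambda h)<0$ for $0\le\lambda<1$, and $(s,h)\in D$ by closedness.
- If $h=0$ and $s<0$, then $\Phi^\infty(s,0)<0$.
- If $h=0$ and $s\ge0$, take $z\in S(g+T')$ by Lemma 4.2(iii). A piece $\mathbb R_+\times P$ contains the solution $(0,z)$, so $(s,0)\in D$.

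Lemma 2.1 gives $\tau(\Phi)<+\infty$. In particular, (ii) holds.

Now let $T'\in\mathscr A$ and $c=0$. Then $\Phi^\infty(1,0)=0$. The pieces with recession direction $(1,0)$ are those of the form $\mathbb R_+\times P$. On them $\Phi(t,x)=g(x)+T'x$, so none meets $S(\Phi)$. Lemma 2.1 gives $\tau(\Phi)=+\infty$. Statement (iii) now follows from Lemma 4.1. $\square$

**Corollary 4.1.** *Among rational functions into $\mathbb R^2$ with $\max_i\gamma_i>0$, the following hold.*

*(i) The finite positive values of $\rho_0$ are exactly the positive real algebraic numbers.*

*(ii) For every $k\geq1$ there is such a function $F$, in $O(k)$ variables and of size polynomial in $k$, with $\max_i\gamma_i\ge2$ and $\rho_0(F)=2^{-2^k}$.*

*Proof.* (i) These values are algebraic by Proposition 2.1. Since $\rho_0(\lambda F)=\lambda\rho_0(F)$ for $\lambda>0$, it suffices to realize an algebraic $\alpha\in(0,1)$.

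Choose an integer polynomial $\chi(t)=\sum_j\chi_jt^j$ and rationals $0<a<\alpha<a'<1$ such that $\chi$ is positive on $(a,a')$ exactly to the right of $\alpha$. Consider the quadratic system

$$a<\xi_1<a',\quad\zeta_1<\xi_1<\zeta_1',\quad\zeta_{j+1}<\xi_1\zeta_j,\quad\zeta'_{j+1}>\xi_1\zeta'_j\quad(1\le j<\deg\chi),$$

$$\chi_0+\sum_{j\ge1,\ \chi_j>0}\chi_j\zeta_j+\sum_{j\ge1,\ \chi_j<0}\chi_j\zeta_j'>0.$$

It forces $\zeta_j<\xi_1^j<\zeta'_j$, and both bounds can be arbitrarily tight. So its solution set projects onto $(\alpha,a')$, and $v=\alpha$.

(ii) Use the system $\xi_{k+1}>\frac12$, $\xi_j>\xi_{j+1}^2$ $(1\le j\le k)$. Its value is $2^{-2^k}$. $\square$

By Proposition 2.1(ii), the order $2^{-2^{\Theta(n)}}$ in Corollary 4.1(ii) is the smallest possible for data of polynomial bit size.

Theorem 4.1 keeps $b=0$. The next result allows affine perturbations but drops the interior of the cone.

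**Theorem 4.2.** *One can construct a rational function $E:\mathbb R^n\times\mathbb R^2\to\mathbb R^2$ with $\rho(E,\{0\})\ge v/32$. If $\Omega\ne\emptyset$, then also $\rho(E,\{0\})\le v$.*

*Proof.* Put

$$w=w(x,y):=\max\{\|x\|_\infty/r_0,\ 16\|y\|_\infty-1\},\qquad R(y):=y-(\min\{y_1,y_2\})_+\mathbf 1.$$

Let $\omega:[1,3]\to\mathbb R^2$ be the polygonal path with values $-\frac12\mathbf 1$, $(\frac12,-\frac12)$ and $\frac12\mathbf 1$ at $1$, $2$ and $3$. Define

$$E(x,y):=\begin{cases}(R(y)-w\mathbf 1)\vee(-\frac12\mathbf 1),&w\le1,\\[2pt] \omega(w),&1\le w\le3,\\[2pt] \big(g(x)\vee(y\wedge\frac12\mathbf 1)\big)+(8\|y\|_\infty-4)_+\mathbf 1,&w\ge3.\end{cases}$$

The formulas agree at $w=1$ because $R(y)\le y\le\frac18\mathbf 1$ there. They agree at $w=3$ by Lemma 4.2(i). Also,

$$E^\infty(x,y)=(N(x)+8\|y\|_\infty)\mathbf 1\ge4\|(x,y)\|\mathbf 1.$$

By Lemma 2.1, for $\|T\|\le1$ the equation $E_{Tb}=0$ has a global error bound exactly when it is solvable.

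Let $T'\in\mathscr A$ and $0<\beta<\min\{\mu(T'),\frac14\}$. We check that $E(x,y)+T'x\ne\beta\mathbf 1$ everywhere.

- If $w\ge3$, then $E(x,y)\ge g(x)$, so $\max(E(x,y)+T'x)\ge\mu(T')$.
- If $1\le w\le3$, then $\|E(x,y)\|=\frac12$ and $\|T'x\|\le\frac14$.
- If $w\le1$, then some coordinate of $R(y)$ is nonpositive. That coordinate of $E(x,y)$ is at most $-w/2\le-\|x\|$, so that coordinate of $E(x,y)+T'x$ is nonpositive.

Letting $\beta\downarrow0$ and using Lemma 4.1 gives the upper bound.

For the lower bound, let $T(x,y)=T'x+By$ and $\|T\|+\|b\|<v/32$. Then $\|By\|_\infty\le\frac1{16}\|y\|_\infty$. So $M:=(\mathrm{Id}+B)^{-1}$ exists and has norm at most $2$ on $\ell^2_\infty$. It follows that $\|Mb\|\le\frac1{16}$ and $\|MT'\|<v/16$; in particular, $MT'\notin\mathscr A$.

A point $(x,y)$ solves $E_{Tb}=0$ if $E(x,y)=y$ and $y=M(b-T'x)$. If some coordinate of $Mb$ is nonpositive, take $(x,y)=(0,Mb)$. Then $w=0$ and $E(x,y)=R(y)=y$.

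Otherwise, use Lemma 4.2(iii) to choose $x\in\bigcup_lZ_l$ with $g(x)+MT'x\le0$, and put $y:=M(b-T'x)$. Then $y\ge g(x)$, $\|y\|_\infty\le\frac18$ and $w>3$. Again $E(x,y)=y$. $\square$

We now return to inequalities. Under the hypotheses of Theorem 1.1(ii), the radius $\rho$ is positive, but its exact value still encodes $\Omega$.

**Theorem 4.3.** *Let $H(t,x):=g(x)+(2|t-1|-1)\mathbf 1$. Then $S(H)$ is bounded and $\min_i\tilde\gamma_i\ge\frac12$. Moreover, $\rho(H)\ge1$ if and only if $\Omega=\emptyset$.*

*Proof.* Each piece of $H$ contains a point $(1,x)$ with $x\in Q$, and there $H\le-\frac12\mathbf 1$. Since $H^\infty(s,h)\ge2\|(s,h)\|\mathbf 1$, the set $S(H)$ is bounded. By Lemma 2.1, for $\|T\|\le1$ a global error bound for $H_{Tb}$ is equivalent to solvability.

Let $\Omega=\emptyset$ and $\|T\|+\|b\|<1$. Take $z\in S(g+T')$. Then $H_{Tb}(1,z)\le c-b-\mathbf 1\le0$. Hence $\rho(H)\ge1$.

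If $\Omega\ne\emptyset$, choose $T'\in\mathscr A$ with $\|T'\|<1$. Put $\mu:=\mu(T')$ and $c:=(1-\mu/2)\mathbf 1$. Then $\|T\|<1$, and for all $(t,x)$,

$$\max\,(H+T)(t,x)\ge\mu+2|t-1|-1+(1-\mu/2)t\ge\mu/2>0.$$

Hence $\rho(H)<1$. $\square$

The same obstruction affects the best uniform constant, even when a uniform constant is known in advance.

**Theorem 4.4.** *One can construct a rational function $\Gamma:\mathbb R\times\mathbb R^n\to\mathbb R^2$ with $\kappa(\Gamma)\le1$ such that $\kappa(\Gamma)\le\frac13$ if and only if $\Omega=\emptyset$.*

*Proof.* Choose $\epsilon_l\in\{-1,1\}^n$ with $\langle\epsilon_l,z\rangle=\|z\|$ on $Z_l$, and put $\nu(x):=\max_l|\langle\epsilon_l,x\rangle|$. Then $0\le\nu(x)\le\|x\|$, and $\nu(x)=\|x\|$ on every $Z_l$. Define

$$G(t,x):=g(x)+(6-4t-3\nu(x))\mathbf 1,$$

$$\psi(t,x):=\max\{8-2t,\,6-4t\}+N(x),\qquad\Gamma:=G\wedge\psi\mathbf 1.$$

For $\|T\|\le1$ and $s\ge0$,

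$$\Gamma_{Tb}(t+s,x)\le\Gamma_{Tb}(t,x)-s\mathbf 1,\qquad G_{Tb}(t+s,x)\le G_{Tb}(t,x)-3s\mathbf 1.\tag{4.8}$$

The first inequality gives $\kappa(\Gamma)\le1$.

Suppose that $T'\in\mathscr A$. Take $c=\mathbf 1$, $b=0$ and $z_0=(-1,0)$. Then $\|T\|=1$ and $(\Gamma+T)(z_0)=(9,9)$. If $\|(t,x)-z_0\|\le3$, then $t+\|x\|\le2$. Consequently,

$$(G+T)(t,x)\ge g(x)+T'x,\qquad\psi(t,x)\mathbf 1+T(t,x)>0.$$

By Lemma 4.2(ii), $(t,x)\notin S(\Gamma+T)$. This set is closed, so its distance from $z_0$ exceeds $3$. Thus $\kappa(\Gamma)>\frac13$.

Now suppose that $\Omega=\emptyset$. Let $\|T\|+\|b\|\le1$ and $S:=S(\Gamma_{Tb})$. Choose $\bar x\in\bigcup_lZ_l$ with $g(\bar x)+T'\bar x\le0$, and put $\bar t:=2-\|\bar x\|\in[\frac74,2]$. Since $\bar t\ge1$,

$$G_{Tb}(\bar t,\bar x)\le\bar t(c-\mathbf 1)-b\le0.$$

Hence $(\bar t,\bar x)\in S$. Fix $z=(t,x)\notin S$. Since $\Gamma\le G$, the second inequality in (4.8) gives

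$$\max G_{Tb}(z)\ge3d(z,S).\tag{4.9}$$

If $t\ge0$, then $G(z)\le\psi(z)\mathbf 1$, because $g\le(\frac12+N)\mathbf 1$. So (4.9) holds with $\Gamma$ in place of $G$.

If $t<0$, then $d(z,S)\le\bar t-t+\|x\|+\|\bar x\|=2-t+\|x\|$. Each coordinate of $\psi(z)\mathbf 1+Tz-b$ is at least

$$\max\{8-2t,6-4t\}-\max\{1,|t|\}+N(x)-\|x\|\ \ge\ 6-3t+3\|x\|\ \ge\ 3d(z,S).$$

Together with (4.9), this again gives $\max\Gamma_{Tb}(z)\ge3d(z,S)$. Hence $\kappa(\Gamma)\le\frac13$. $\square$

**Theorem 4.5.** *For rational $f:\mathbb R^n\to\mathbb R^2$, with $n$ part of the input, each of the following decision problems is $\forall\mathbb R$-complete.*

*(i) Is $\rho_0(f,\mathbb R^2_+)>0$? This remains hard when $\max_i\gamma_i\ge2$, $\tau(f,\mathbb R^2_+)<+\infty$, and the radius is either $0$ or at least $1$.*

*(ii) Is $\rho(f,\{0\})>0$? This remains hard when the radius is either $0$ or at least $1/32$.*

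*(iii) Is $\rho(f,\mathbb R^2_+)\ge1$? This remains hard under the hypotheses of Theorem 1.1(ii).*

*(iv) Is $\kappa(f,\mathbb R^2_+)\le1/3$? This remains hard when $\kappa(f,\mathbb R^2_+)\le1$.*

*Proof.* By the theorem of Mnëv and Shor [11, 12] (see also [15]), it is $\exists\mathbb R$-complete to decide whether there are points in the plane with a prescribed nonzero orientation for every triple. Each orientation is the sign of a quadratic polynomial in the coordinates. A translation and a dilation move any realization into $(0,1)^2$. So deciding $\Omega=\emptyset$ is $\forall\mathbb R$-hard. After adding an unused variable as $\xi_1$, we have $v=0$ if $\Omega\ne\emptyset$ and $v=1$ otherwise. Theorems 4.1–4.4 now give the four hardness statements.

For membership, Farkas' lemma expresses $i\notin I(f_{Tb},K)$ by an existential formula of polynomial size. By Lemma 2.1, $\tau(f_{Tb},K)=+\infty$ means that some $h$ satisfies

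$$\bigvee_i\big[h\in P_i^\infty\text{ and }(T_i+T)h\in-K\big]\quad\text{and}\quad\bigwedge_i\big[h\notin P_i^\infty\text{ or }i\notin I(f_{Tb},K)\big].$$

This is again existential, which settles (iii).

For (i) and (ii), Proposition 2.1 shows that the radius is zero exactly when it is less than $2^{-2^s}$, for a suitable integer $s$ polynomial in the input size. This threshold is defined by $s$ successive squarings of $\frac12$.

Finally, the answer to (iv) is negative exactly when there are $(T,b)$, $x$ and $t\ge0$ with $\|T\|+\|b\|\le1$ and $f_{Tb}(x)\le3t\mathbf 1$ such that, for every $i$, the system

$$u\in P_i,\qquad(T_i+T)u\le b_i+b,\qquad\|u-x\|\le t$$

has no solution $u$. With $n$ auxiliary variables for the norm, this is a linear system of polynomial size. Farkas' lemma again gives an existential formula. $\square$
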